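# Ember: Near-Optimal Cache Sizes for Rectified Flow Solvers with a Write-Only Latent

Claude

*Autonomous unpublished manuscript*

## Abstract

FireFlow inverts a rectified flow in $\mathbb R^d$ with $N+1$ network calls and error $O(N^{-2})$ by caching one velocity vector. We study how far this cache can shrink. In our model, a solver can add to the latent but cannot read it. It has a reusable random seed and unlimited computation between calls, and it must tolerate small inverse-polynomial evaluation errors.

For smooth fields and $d\ge N^3\log N$, we find two thresholds.

- **About $d/N$ bits.** A cache of $O(d/N)$ bits preserves FireFlow's error rate, number of calls and time grid. This size is necessary for solvers of bounded path length that have fixed weights and separated consecutive times, and that recover their running sum after each call.
- **About $d/N^2$ bits.** A solver that repeats evaluation times reaches error $O((\log N/N)^p)$ with $O(d\log^2N/N^2)$ bits, for any fixed $p$ and fields with $p+1$ bounded derivatives. With fewer than $cd/N^2$ bits, no solver of bounded path length improves on Euler's rate.

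The constructions are information-theoretic, and we do not claim that they are computationally efficient.

## 1. Introduction

Image editing with a rectified flow starts by integrating a learned velocity field from an image to its latent code. Euler's method keeps nothing between network calls except the current point, and it has first order. FireFlow (Deng et al., 2024) reaches second order with one call per step by also keeping the previous velocity. Its gain is therefore paid for with memory, namely $d$ real numbers.

Two facts in that paper suggest that most of this memory is redundant. Its Proposition 4.1 says that consecutive velocities differ by $O(1/N)$. Its Theorem 4.2 says that the cached velocity is needed only to accuracy $O(1/N)$. With known quantizers, these facts point to about a constant number of bits per coordinate.

We show that a vanishing fraction of a bit per coordinate is enough. Our solver, Ember, replaces the cached velocity by a nearby random codeword and stores only a short label for it. The next network output, together with the label, identifies the codeword exactly with high probability. We also prove two lower bounds. One matches Ember up to a constant factor among solvers of FireFlow's type. The other covers arbitrary nonlinear, adaptive and randomized updates of bounded total length, and an iterated form of Ember matches it up to a factor $\log^2N$ in cache size.

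**Table 1.** Worst-case root-mean-square error with $N+1$ calls, in the model of Section 2.2. Here $d\ge N^3\log N$, and the evaluation error is a sufficiently small fixed power of $1/N$. Both lower bounds assume bounded path length.

| Solver | Cache | Error | Result |
|---|---|---|---|
| Euler | none | $O(N^{-1})$ | classical |
| FireFlow | $d$ reals | $O(N^{-2})$ | Deng et al. |
| Ember | $O(d/N)$ bits | $O(N^{-2})$ | Theorem 4.2 |
| Any FireFlow-type solver | $o(d/N)$ bits | $\omega(N^{-2})$ | Theorem 4.3 |
| Iterated Ember, $C^{p+1}$ fields | $O(d\log^2N/N^2)$ bits | $O((\log N/N)^p)$ | Theorem 4.4 |
| Any solver | $\le cd/N^2$ bits | $\Omega(N^{-1})$ | Theorem 3.1 |

## 2. Preliminaries and related works

### 2.1 Rectified Flow and FireFlow

Inversion of a rectified flow (Liu et al., 2023) computes $x(1)$ for

$$\dot x=v(x,t),\qquad x(0)=0,\qquad t\in[0,1],$$

where the origin is placed at the input image. Denoising is the same problem with time reversed.

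For $r\ge2$, let $\mathcal F_r$ consist of the $C^r$ fields with $|v(0,t)|\le1$ whose derivatives in $(x,t)$ of orders $1,\dots,r$ have operator norm at most $1$. Vector norms are Euclidean. Let $\mathcal A$ consist of the affine, divergence-free members of $\mathcal F_2$. These belong to every $\mathcal F_r$, and our lower bounds use only them.

Put $h=1/N$, $\tau_0=0$, and $\tau_n=(n-\frac12)h$ for $n\ge1$. Starting from $Y_0=0$, FireFlow computes

$$v_n=v(Y_n,\tau_n),\qquad X_n=h\sum_{m=1}^n v_m,\qquad Y_{n+1}=X_n+\tfrac h2v_n,\tag{1}$$

and returns $X_N$.

### 2.2 Memory of ODE Solvers

Solver memory is usually counted in vectors. Low-storage Runge–Kutta methods keep two (Williamson, 1980; Ketcheson, 2010). Recent reversible and multistep samplers also keep at least two (Blasingame & Liu, 2025; Roy & Nair, 2026). Trade-offs between bits and queries are known for convex optimization (Marsden et al., 2022). We know of no earlier bounds relating the order of an ODE solver to a cache of less than one bit per coordinate.

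A **solver with a $B$-bit cache** has a register $Y_0=0$, a fixed initial cache $c_0\in\{0,1\}^B$, and a random seed $\omega$ independent of the field. For $n=0,\dots,N$, it does the following.

1. It chooses $\tau_n\in[0,1]$ as a function of $(n,c_n,\omega)$.
2. It receives an answer $v_n$ with $|v_n-v(Y_n,\tau_n)|\le\eta$.
3. It computes a move $F_n\in\mathbb R^d$ and a cache $c_{n+1}\in\{0,1\}^B$ as arbitrary measurable functions of $(n,v_n,c_n,\omega)$.
4. It sets $Y_{n+1}=Y_n+F_n$.

Here $0<\eta\le1$. Each evaluation error may be any measurable function of the queries made so far. The solver's **error** on a class is the supremum of $(\mathbb E|Y_{N+1}-x(1)|^2)^{1/2}$ over its fields and over such error rules. It has **path length** at most $\Lambda\ge1$ if always $\sum_n|F_n|\le\Lambda$ on that class. Standard fixed-order solvers have $\Lambda=O(1)$.

The register is write-only because its low-order digits could otherwise hold an unlimited cache. Evaluation errors prevent the digits of the answers from being used in the same way.

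We write $L=\log_2(2\Lambda N/\eta)$. The letters $c,C$ denote positive absolute constants unless stated otherwise, and $N$ is larger than an absolute constant.

### 2.3 Coding with Side Information

Wyner & Ziv (1976) studied compression for a decoder that holds a correlated signal. Davies et al. (2021) and Mayekar et al. (2021) gave quantizers for the case where that signal is a nearby vector. At distance $h$ and with $B\le d$ bits, the latter have mean-square error about $h^2d/B$.

We use a different guarantee: the encoder and decoder agree *exactly* on a coarse approximation. This is Steinberg's (2009) common reconstruction, which is closely related to common randomness generation (Ahlswede & Csiszár, 1998). Our labelled Poisson codebook follows Li & Anantharam (2021). The additional difficulty here is feedback. The codeword changes the next query, and so changes the decoder's side information.

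## 3. Motivation

**Connection to Side Information:** Eliminating $X_n$ from (1) gives, for $1\le n<N$,

$$Y_{n+1}=Y_n+hv_n+\tfrac h2(v_n-v_{n-1}).\tag{2}$$

This is the two-step Adams–Bashforth formula. In this form, $v_{n-1}$ is needed only after the nearly equal vector $v_n$ has arrived. The cache need only supply what $v_n$ does not reveal.

**What the Cache Pays For:** On a circular trajectory, each Euler step follows the tangent and increases the squared radius by about $h^2$. Cancelling this drift requires a move correlated with the inward normal. In high dimension, the current velocity says almost nothing about that normal, and $B$ further bits give correlation only about $\sqrt{B/d}$. This leads to a barrier.

**Theorem 3.1.** *A solver with a $B$-bit cache and path length at most $\Lambda$ has error at least $c/N$ on $\mathcal A$ whenever*

$$B+L\le\frac{c\,d}{\Lambda^2N^2}.$$

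**Implication.** Below this cache size, nonlinear updates, adaptive time grids and randomization cannot improve the order of Euler's method. The next section shows that slightly above it, every order is attainable.

## 4. Method

**Challenges with Direct Compression:** If $v_{n-1}$ in (2) is replaced by an estimate, the estimation errors accumulate in the register. We instead add a quantized velocity at one step and subtract the same vector at the next. Its quantization error then leaves the register, and affects the result only through the location of one query. The following proposition gives the cost of this exact recovery.

**Proposition 4.1.** *Let $\rho>0$ and $1\le B\le d$. There are an encoder and a decoder, sharing a seed, with the following properties.*

1. *Given $z\in\mathbb R^d$, the encoder returns a $B$-bit label and a vector $a=z+\xi$, with $\xi$ uniform in the ball of radius $\rho$.*
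2. *Given a label and $z'\in\mathbb R^d$, the decoder always returns $\hat a$ with $|\hat a-z'|\le2\rho$.*
3. *Suppose $z'=z+\Delta+A\xi+r(\xi)$, where $z$, the vector $\Delta$, the matrix $A$ and the measurable function $r$ do not depend on the seed. Suppose that $|r|\le r_0$ and, for a small absolute constant $c_0$,*

$$(-\operatorname{tr}A)_++d\Big(\|A\|^2+\frac{|\Delta|^2}{\rho^2}+\frac{r_0}{\rho}\Big)\le c_0B.\tag{3}$$

*Then $\mathbb P(\hat a\ne a)\le Ce^{-cB}$.*

The trace term charges bits for contracting volume. This is in the spirit of Landauer (1961) and the information buffer of Maclaurin et al. (2015).

**A Low-Memory Alternative:** Ember uses FireFlow's times. After call $n<N$, it encodes $v_n$ as $a_n$, using an independent part of the seed, and caches the label. After call $n+1$, it decodes $\hat a_n$ with $z'=v_{n+1}$. With $a_N=0$, its moves are

$$F_0=\tfrac h2a_0,\qquad F_n=hv_n+\tfrac h2(a_n-\hat a_{n-1})\quad(1\le n\le N).\tag{4}$$

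**Theorem 4.2.** *Let $\eta\le N^{-2}$, $\kappa\ge0$, and*

$$C\big(d/N^2+\kappa/N+\log N\big)\le B\le d.$$

*For a suitable $\rho$, Ember has path length at most $C$. On the fields of $\mathcal F_2$ with $\operatorname{div}v\ge-\kappa$, its error is at most*

$$C\big(N^{-2}+N^{-5/2}\sqrt{d/B}\big),$$

*and all its decodings are correct with probability at least $1-N^{-4}$.*

Every field in $\mathcal F_2$ has $\operatorname{div}v\ge-d$. Thus $O(d/N+\log N)$ bits preserve FireFlow's second order on the whole class.

**Optimality at FireFlow's Pace:** Call a solver **FireFlow-type** if it meets three conditions.

- Its times are fixed and satisfy $|\tau_{n+1}-\tau_n|\ge1/(2N)$.
- Its moves are $F_n=f_nv_n+W_n-\hat W_{n-1}$. The weights $f_n$ are fixed real numbers with sum $1$. The offsets $W_n$ and $\hat W_{n-1}$ are arbitrary functions of $(n,v_n,c_n,\omega)$, with $\hat W_{-1}=W_N=0$.
- For every field in $\mathcal A$ and every error rule, with probability at least $3/4$ we have $\hat W_n=W_n$ for all $0\le n<N$.

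The last condition says that the solver recovers its running sum after each call. The class contains Ember and allows any other exactly decoded quantizer of the cached velocity.

**Theorem 4.3.** *Put $B'=B+NL$ and suppose $B'\le d/N$. A FireFlow-type solver with a $B$-bit cache and path length at most $\Lambda$ has error on $\mathcal A$ at least*

$$\frac{c}{N\sqrt{1+N^3B'/d}}.$$

To compare the two theorems, let $d\ge N^3\log N$, let $\Lambda$ be a large constant, and let $\eta\le N^{-2}$ be a fixed power of $1/N$. For $Cd/N^2\le B\le d/(2N)$ and large $N$, the optimal FireFlow-type error on the divergence-free fields of $\mathcal F_2$ is

$$\Theta\big(N^{-5/2}\sqrt{d/B}\big).$$

On all of $\mathcal F_2$, these solvers need and can use $\Theta(d/N)$ bits for second order.

**Every Order near the Barrier:** Repeating an evaluation time makes further savings possible. The implicit Euler equation $Y=X+\gamma v(Y,\tau)$ can be solved by fixed-point iteration. Successive iterates move less and less, so a label of the same length identifies finer and finer codewords. The trace term in (3) is small only for one sign of $\gamma$. We therefore build high-order steps from explicit steps and implicit steps of that sign. We call the result iterated Ember.

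**Theorem 4.4.** *Fix an integer $p\ge2$ and $\beta\in(0,1)$, and let $C$ depend on them. Let $N\ge C$, $\eta\le N^{-p-2}$ and $B\le d$. There is a solver with $N+1$ calls, a $B$-bit cache and path length at most $C$ whose error on $\mathcal F_{p+1}$ is at most*

- *$CN^{-p}$, if $B\ge C(dN^{-2+\beta}+\log N)$;*
- *$C(\log N/N)^p$, if $B\ge C(d\log^2N/N^2+\log N)$.*

## 5. Conclusion

In our model and in high dimension, FireFlow's cached vector can be replaced by $O(d/N)$ bits. This is optimal for FireFlow-type solvers of bounded path length. For general solvers of bounded path length on sufficiently smooth fields, the attainable order jumps from one to arbitrarily high between $cd/N^2$ and $Cd\log^2N/N^2$ bits, with $C$ depending on the order. Both savings come from the slow variation of the velocity, which lets the next network output stand in for almost all of the cache.

## A. Pseudo-code

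Only `Y` and `label` survive a call to `model`. Each encoding and its decoding share a fresh part of the seed.

```
Algorithm 1: Ember
for n = 0, ..., N:
    v = model(Y, tau[n])
    if n > 0:  Y += h*v - (h/2)*decode(label, v, rho)
    if n < N:  a, label = encode(v, rho);  Y += (h/2)*a

Algorithm 2: implicit Euler step of size gamma at time tau
for i = 0, ..., j-1:
    v = model(Y, tau)
    old = 0 if i == 0 else decode(label, v, q^i)
    a, label = encode(v, q^(i+1))
    Y += gamma*(a - old)
```

## B. Technical Proofs

We use three published inequalities.

**(T1)** If $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $f$ is 1-Lipschitz, then $\mathbb P(|f(\theta)-\mathbb Ef(\theta)|>t)\le2e^{-cmt^2}$ (Lévy; see Vershynin, 2018).

**(T2)** For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

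**(T3)** For independent standard Gaussian vectors $\zeta,\zeta'$, a measurable set $S$, and $0\le r<1$,

$$\mathbb E_\zeta\log\mathbb P_{\zeta'}\big(r\zeta+\sqrt{1-r^2}\,\zeta'\in S\big)\ge\frac{\log\mathbb P(\zeta\in S)}{1-r^2}.$$

This is reverse hypercontractivity with exponents $1-r^2$ and $0$ (Borell, 1982).

### B.1 Proof of Theorem 3.1

**The field.** Let $(u,w)$ be a uniformly random orthonormal pair, and put $J=wu^\top-uw^\top$. The field $v(x)=J(x-w)$ belongs to $\mathcal A$. Along its solution, $x(t)-w$ travels one radian around the unit circle in $\operatorname{span}(u,w)$. The endpoints are at distance $2\sin\frac12>0.95$.

Let $P_n$ be the projection of $Y_n-w$ on this plane, so $|P_0|=1$ and $|P_n|\le1+\Lambda$. Put $\eta'=\eta/(40\Lambda N)$. Round the coordinates of $P_n$ in the basis $(u,w)$ to the nearest multiples of $\eta'$, obtaining $\hat P_n$. Answer the query with $J\hat P_n$. This is an admissible error rule.

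**Moves are nearly orthogonal to the radius.** Fix the seed, an index $n$, a cache word, and a nonzero pair of grid coordinates. Let $\hat P$ be the vector with these coordinates. The corresponding move $F$ is a function of $J\hat P$.

Given $J\hat P$, the direction of $\hat P$ is uniform in the orthogonal complement of $J\hat P$. By (T1),

$$\mathbb P\big(|\langle F,\hat P\rangle|>\vartheta|F||\hat P|\big)\le2e^{-cd\vartheta^2}.$$

There are at most $(N+1)2^B(C\Lambda/\eta')^2$ choices of index, word and coordinates. Take $\vartheta=C\sqrt{(B+L)/d}$. With probability at least $1/2$, none of these events occurs. Assume this from now on.

The hypothesis of the theorem gives $(\vartheta+\eta')\Lambda\le1/(10(N+1))$. Since $|\hat P_n-P_n|\le\eta'$, we have $|\langle F_n,P_n\rangle|\le(\vartheta|P_n|+2\eta')|F_n|$. Hence

$$|P_{n+1}|^2\ge|P_n|^2+|P_{n+1}-P_n|^2-2(\vartheta|P_n|+2\eta')|F_n|.\tag{5}$$

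**The radius grows.** Let $e=|Y_{N+1}-x(1)|$, and suppose $e\le1/20$. Put $R=\max_n|P_n|\ge1$. Summing (5) from an index attaining this maximum gives $R^2\le(1+e)^2+R/5$. Thus $R\le2$.

Now sum (5) over all $n$. Since $|P_{N+1}-P_0|\ge0.9$, Cauchy–Schwarz gives

$$(1+e)^2\ge1+\frac{0.81}{N+1}-4(\vartheta+\eta')\Lambda\ge1+\frac{0.41}{N+1}.$$

It follows that $e\ge1/(5(N+1))$.

For every seed, therefore, $e\ge\min\{1/20,\,1/(5(N+1))\}$ with probability at least $1/2$ over $(u,w)$. Averaging over the seed yields one field with error at least $c/N$. ∎

### B.2 Proof of Proposition 4.1

**The code.** The seed contains a homogeneous Poisson process on $\mathbb R^d$ with $m=2^{B/8}$ expected points in a ball of radius $\rho$. Each point has an independent uniform $B$-bit label.

The encoder chooses uniformly among the points within $\rho$ of $z$, and returns that point and its label. If there is none, which has probability $e^{-m}$, it returns a uniform point of the ball and an arbitrary label. In both cases $\xi$ is uniform.

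Put $\rho'=2^{B/(2d)}\rho\le2\rho$. If exactly one point within $\rho'$ of $z'$ has the given label, the decoder returns it. Otherwise it returns $z'$. This proves the first two claims.

**The codeword is within reach.** Put $\ell=c_0B$ and write $\xi=|\xi|\theta$. By (3), $\|A\|\le1$. By (T1), with probability at least $1-4e^{-\ell}$,

$$\langle\theta,A\theta\rangle\ge\frac{\operatorname{tr}A}{d}-C\|A\|\sqrt{\ell/d},\qquad|\langle\Delta,(I-A)\theta\rangle|\le C|\Delta|\sqrt{\ell/d}.$$

Each of $(-\operatorname{tr}A)_+/d$, $\|A\|^2$, $|\Delta|^2/\rho^2$ and $r_0/\rho$ is at most $\ell/d$. Consequently,

$$|\Delta-(I-A)\xi|^2=|\xi|^2\big(1-2\langle\theta,A\theta\rangle+|A\theta|^2\big)-2\langle\Delta,(I-A)\xi\rangle+|\Delta|^2\le\rho^2(1+C\ell/d).$$

Adding $r(\xi)$ gives $|z'-a|\le\rho(1+C\ell/d)$. This is at most $\rho'$ when $c_0$ is small.

**No other codeword interferes.** The vector $z'$ is a fixed function $z'(a)$ of the chosen point. Consider ordered pairs of distinct Poisson points $(a,a')$ with equal labels, $|a-z|\le\rho$, and $|a'-z'(a)|\le\rho'$. By the second factorial moment formula, their expected number is

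$$m\cdot m(\rho'/\rho)^d\cdot2^{-B}=2^{-B/4}.$$

Decoding thus fails with probability at most $e^{-m}+4e^{-\ell}+2^{-B/4}\le Ce^{-cB}$. ∎

### B.3 Proof of Theorem 4.2

Take $\rho=C_1h\sqrt{d/B}$ for a large constant $C_1$. The assumed lower bound on $B$ ensures $\rho\le1$. Write $a_n=v_n+\xi_n$ for $n<N$.

Define the *ideal run* by using $a_{n-1}$ in place of $\hat a_{n-1}$ in (4). The two runs agree until the first decoding failure. In the ideal run,

$$Y_{n+1}=X_n+\tfrac h2a_n,\qquad X_n=h\sum_{m=1}^nv_m.$$

**Boundedness.** In either run, $|v_n|\le2+|Y_n|$. The first two claims of Proposition 4.1 then give $|F_n|\le Ch(1+\max_{m\le n}|Y_m|)$. By Gronwall's inequality, all points and answers are bounded by $C$, and $|F_n|\le Ch$. This proves the path length bound, with constants independent of $C_1$.

**Decoding.** In the ideal run, condition on everything before $v_n$ is encoded. Put $y=X_n+\frac h2v_n$. Taylor's formula gives

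$$v_{n+1}=v_n+\Delta+A\xi_n+r(\xi_n),\qquad\Delta=v(y,\tau_{n+1})-v_n,\qquad A=\tfrac h2D_xv(y,\tau_{n+1}).$$

Here $|\Delta|\le Ch$, $\|A\|\le h$, $\operatorname{tr}A\ge-h\kappa$ and $|r|\le2h^2$. The evaluation error is included in $r$, since given the past it is a function of $\xi_n$.

The left side of (3) is at most

$$h\kappa+Cdh^2/\rho^2=h\kappa+CB/C_1^2.$$

This is at most $c_0B$ if we choose first $C_1$, and then the constant in the theorem, large enough. Some decoding fails with probability at most $CNe^{-cB}\le N^{-4}$. By boundedness, failures add $O(N^{-2})$ to the root-mean-square error.

**Error of the ideal run.** Put $t_n=nh$ and $e_n=X_n-x(t_n)$. Since $|Y_{n-1}-X_{n-1}|\le Ch$, we have $|v_{n-1}-\dot x(t_{n-1})|\le|e_{n-1}|+Ch$. Therefore

$$Y_n-x(\tau_n)=\tfrac h2\xi_{n-1}+O(|e_{n-1}|+h^2).$$

With the deterministic matrices $J_n=D_xv(x(\tau_n),\tau_n)$, this gives

$$v_n=\dot x(\tau_n)+\tfrac h2J_n\xi_{n-1}+O(|e_{n-1}|+h^2).$$

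The midpoint rule gives $x(t_n)-x(t_{n-1})=h\dot x(\tau_n)+O(h^3)$. Summing,

$$e_n=\frac{h^2}{2}\sum_{m=1}^nJ_m\xi_{m-1}+O\Big(h\sum_{m<n}|e_m|+h^2\Big).$$

The $\xi_m$ are independent and centered, so the first term has $L^2$ norm at most $h^2\rho\sqrt N$. Gronwall's inequality yields $\|e_N\|_{L^2}\le C(h^2+h^{3/2}\rho)$, which is the claimed bound. ∎

### B.4 Proof of Theorem 4.3

Let $\varepsilon$ be the solver's error. We show that its offsets determine a hidden Gaussian vector to relative accuracy about $N\varepsilon$. We then show that, given a noisy copy of that vector, the offsets have entropy only $O(NB')$.

**Step 1: the field.** Put $k=\lfloor d/5\rfloor$ and $\lambda=1/(10\sqrt k)$. The hypothesis implies $d\ge N^2$, so $k\ge N+1$. Use coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{4k}$, and set any remaining components of the field to zero. For independent standard Gaussians $u,w\in\mathbb R^k$ and $G\in\mathbb R^{4k\times k}$, define

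$$v((y,z),t)=\lambda(u+tw,\;Gy).$$

With probability at least $3/4$, we have $|u|,|w|\le2\sqrt k$ and, by (T2), all singular values of $G$ lie in $[\sqrt k/2,4\sqrt k]$. Call this event $\mathcal G$. On $\mathcal G$, the field belongs to $\mathcal A$.

Let $y_n$ be the $y$-part of $Y_n$. Build orthonormal vectors $b_0,b_1,\dots$ by Gram–Schmidt, so that $y_n\in\operatorname{span}(b_0,\dots,b_n)$. When $y_n$ adds no new direction, choose $b_n$ by a fixed rule.

Put $\eta'=\eta N^{-3}$. Round the coefficients of $y_n$ in this basis to the nearest multiples of $\eta'/(N+1)$. The resulting vector $\hat y_n$ satisfies $|\hat y_n-y_n|\le\eta'$. Answer the query with

$$v_n=\lambda(V_n,\;G\hat y_n),\qquad V_n=u+\tau_nw.$$

This rule is admissible on $\mathcal G$.

Put $g_i=Gb_i$. The vector $b_i$ is determined by $(\omega,u,w,g_0,\dots,g_{i-1})$ and is orthogonal to its predecessors. By rotation invariance, $g_i$ is standard Gaussian and independent of those variables. Thus $T=(\omega,g_0,\dots,g_N)$ is independent of $(u,w)$, and the whole run is a function of $(u,w,T)$.

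**Step 2: accurate offsets reveal $u$.** Suppose all offsets are recovered. Then $Y_n=\sum_{m<n}f_mv_m+W_{n-1}$, with $W_{-1}=0$. The $z$-part of the final error is $\lambda GR$, where

$$R=\sum_nf_n\hat y_n-\lambda(u/2+w/6).$$

On $\mathcal G$, its norm is at least $|R|/20$.

Put $S=\sum_nf_n^2\ge1/(N+1)$. Then $\sum_{m<n}f_mf_n=(1-S)/2$ and $\sum_n|f_n|\le(N+1)S$. Substituting the formula for $Y_n$ gives

$$R=-\frac{\lambda S}{2}(u-\hat u)+\sum_nf_n(\hat y_n-y_n),$$

where $\hat u$ is a fixed linear function of $w$ and $\mathbf W=(W_0,\dots,W_{N-1})$.

Let $\mathcal E$ be the event that all offsets are recovered, all $|y_n|\le\Lambda$, and $|R|\le40\varepsilon$. It depends only on $(u,w,T)$. Markov's inequality and the recovery condition give $\mathbb P(\mathcal E\mid\mathcal G)\ge1/2$, so $\mathbb P(\mathcal E)\ge1/4$. On $\mathcal E$,

$$|u-\hat u|\le\varrho\sqrt k,\qquad\varrho=20(N+1)(40\varepsilon+\eta').\tag{6}$$

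Fix a value of $T$ with $\mathbb P(\mathcal E\mid T)\ge1/4$. From now on, $\mathbb P$ denotes the Gaussian law of $(u,w)$, and $\mu=\mathbb P(\cdot\mid\mathcal E)\le4\mathbb P$.

Put $\delta=1/(6N)$ and $\tilde u=u+\delta\zeta$, where $\zeta$ is a fresh standard Gaussian. Entropies $\mathsf H$ and differential entropies $\mathsf h$ are taken under $\mu$, with natural logarithms.

**Step 3: each offset has small entropy given $(\tilde u,w)$.** Given $V_n$, the pair $(v_n,c_n)$ is specified by a cache word and at most $N+1$ rounded coefficients. When $|y_n|\le\Lambda$, there are at most $K$ possibilities, where $\log K\le CB'$. Hence there are lists $\mathcal L_n(\cdot)$ and $\mathcal L'_n(\cdot)$, each of size at most $K$, such that on $\mathcal E$,

$$W_n\in\mathcal L_n(V_n),\qquad W_n=\hat W_n\in\mathcal L_n'(V_{n+1}).$$

Under $\mathbb P$ and given $V_n$, the vector $V_{n+1}$ has law $\mathcal N(\alpha V_n,s^2I)$, where

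$$0<\alpha=\frac{1+\tau_n\tau_{n+1}}{1+\tau_n^2}\le\frac32,\qquad s^2=\frac{(\tau_{n+1}-\tau_n)^2}{1+\tau_n^2}\ge\frac1{8N^2}.$$

In particular, $\alpha^2\delta^2\le s^2/2$. Define

$$\pi(W,V)=\mathbb P\big(W\in\mathcal L'_n(V_{n+1})\mid V_n=V\big).$$

Since $\sum_W\pi(W,V)\le K$, only countably many $W$ have $\pi(W,V)>0$. This set does not depend on $V$, because Gaussian translates have the same null sets. Since $\mathcal L_n(V_n)$ is finite, $W_n$ belongs to this set $\mu$-almost surely. Omitting terms with $\pi=0$, we get

$$\mathbb E_\mu\frac1{\pi(W_n,V_n)}\le4\,\mathbb E_{\mathbb P}\sum_{W\in\mathcal L_n(V_n)}\frac{\mathbf 1\{W\in\mathcal L'_n(V_{n+1})\}}{\pi(W,V_n)}\le4K.\tag{7}$$

On this countable set, define the subprobability mass function

$$Q(W\mid\tilde V)=K^{-1}\,\mathbb P_{\zeta'}\Big(W\in\mathcal L'_n\big(\alpha\tilde V+\sqrt{s^2-\alpha^2\delta^2}\,\zeta'\big)\Big).$$

Applying (T3) with $r=\alpha\delta/s$ gives

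$$\mathbb E_\zeta\log\frac1{Q(W\mid V+\delta\zeta)}\le\log K+2\log\frac1{\pi(W,V)}.$$

The vector $V_n+\delta\zeta=\tilde u+\tau_nw$ is a function of $(\tilde u,w)$. Entropy is at most cross-entropy, so (7) and Jensen's inequality yield $\mathsf H(W_n\mid\tilde u,w)\le3\log(4K)$. Summing over $n$,

$$\mathsf H(\mathbf W\mid\tilde u,w)\le CNB'.\tag{8}$$

**Step 4: the information in the offsets.** Since $\mu\le4\mathbb P$, the relative entropy of $\mu$ with respect to $\mathbb P$ is at most $\log4$. By the chain rule,

$$\mathsf h(u\mid w)\ge\tfrac k2\log(2\pi)+\tfrac12\mathbb E_\mu|u|^2-\log4.$$

Comparison with the standard Gaussian density gives

$$\mathsf h(\tilde u\mid w)\le\tfrac k2\log(2\pi)+\tfrac12\mathbb E_\mu|u|^2+\tfrac12k\delta^2.$$

It follows that

$$\mathsf h(u\mid\tilde u,w)=\mathsf h(u\mid w)+\mathsf h(\delta\zeta)-\mathsf h(\tilde u\mid w)\ge\tfrac k2\log(2\pi e\delta^2)-\tfrac12k\delta^2-\log4.$$

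By (6) and the independence of $\zeta$, the estimator $(\delta^2\hat u+\varrho^2\tilde u)/(\delta^2+\varrho^2)$ of $u$ has mean-square error at most $k\delta^2\varrho^2/(\delta^2+\varrho^2)$. Therefore

$$\mathsf h(u\mid\tilde u,w,\mathbf W)\le\frac k2\log\frac{2\pi e\,\delta^2\varrho^2}{\delta^2+\varrho^2}.$$

The difference of the last two entropies is $I(u;\mathbf W\mid\tilde u,w)$, which is at most the left side of (8). Thus

$$\log(1+\delta^2/\varrho^2)\le\delta^2+CNB'/d.$$

The right side is bounded by a constant because $B'\le d/N$. Hence $\delta^2/\varrho^2\le C(\delta^2+NB'/d)$, and so

$$\varrho\ge c(1+N^3B'/d)^{-1/2}.$$

This lower bound is at least $c/N$, whereas $\eta'$ contributes only $O(N^{-2})$ to $\varrho$ in (6). For large $N$, the claimed bound on $\varepsilon$ follows. ∎

### B.5 Proof of Theorem 4.4

Constants may depend on $p$ and $\beta$. We use $M$ steps of length $H=1/M$, each with at most $Cj$ calls, and put $q=M^{-p/j}$.

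- For the first claim, take $j=\lceil2p/\beta\rceil$ and $M\asymp N$. Then $q^{-2}\le M^\beta$.
- For the second, take $j=\lfloor p\log_2M\rfloor$ and $M\asymp N/\log N$. Then $q\ge1/4$.

In both cases we can arrange that the calls fit the budget and that

$$q\le\tfrac12,\qquad q^j=H^p,\qquad\eta\le H^2q^j,\qquad B\ge C(dH^2/q^2+\log M).\tag{9}$$

Since $B\le d$, we also have $H\le q$.

**Step 1: one sign of implicit step is enough.** At a fixed time $\tau$, write $E_s(x)=x+sv(x,\tau)$. For small $\gamma$, the implicit Euler step is $I_\gamma=E_{-\gamma}^{-1}$. The implicit midpoint step of size $2\gamma$ centered at $\tau$ is $E_\gamma\circ I_\gamma$.

Suzuki's five-fold composition raises the order of a symmetric method from $2i$ to $2i+2$ and preserves symmetry (Suzuki, 1990; Hairer et al., 2006, §II.4). Its step fractions are $(\nu,\nu,1-4\nu,\nu,\nu)$, where $\nu=(4-4^{1/(2i+1)})^{-1}$. Their partial sums lie in $[0,1]$. So at most $C$ midpoint steps, all at times in $[t,t+H]$, approximate the flow over that interval to $O(H^{p+1})$ on bounded sets.

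Fix a sign $\sigma\in\{\pm1\}$. We remove the implicit steps with $\sigma\gamma<0$ by a Thue–Morse composition, a device used for approximate symmetries by Iserles et al. (1999). Define $\Gamma_0(z)=E_z$ and

$$\Gamma_i(z;s_1,\dots,s_i)=\Gamma_{i-1}(z;s_1,\dots,s_{i-1})\circ\Gamma_{i-1}(z-s_i;s_1,\dots,s_{i-1})^{-1}.$$

By induction, $\Gamma_i$ is the identity whenever one of $s_1,\dots,s_i$ vanishes. For small parameters and bounded $x$, the inverse function theorem bounds all derivatives of $\Gamma_{p+1}(x)$ up to order $p+1$ by $C$. Integrating once in each $s_i$ gives

$$|\Gamma_{p+1}(x)-x|\le C|s_1\cdots s_{p+1}|.$$

Set $z=s_1=\dots=s_{p+1}=s$, where $\sigma s>0$. Then $\Gamma_{p+1}=E_s\circ\Psi_s$, where $\Psi_s$ is a composition of maps $E_{-ms}$ and $I_{ms}$ with $0\le m\le p$. Hence

$$I_{-s}=E_s^{-1}=\Psi_s+O(|s|^{p+1}).$$

For either $\sigma$, we have obtained a composition of at most $C$ Euler steps with local error $O(H^{p+1})$. All step sizes are $O(H)$, and every nontrivial implicit step has $\sigma\gamma>0$.

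**Step 2: choosing the sign.** At the start $(X,t)$ of an interval, take a fresh uniform unit vector $\theta$ from the seed. Query at $X$, and store the inner product of the answer with $\theta$ to accuracy $H^2$. This takes $O(\log M)$ bits, since $X$ is bounded by Step 3. Move by $H\theta$, query at the same time, and move back.

The difference of the two inner products, divided by $H$, equals $\langle\theta,D_xv(X,t)\theta\rangle+O(H)$. Let $\sigma$ be its sign, and keep this bit during the interval. The divergence is $d$-Lipschitz. By (T1), with probability at least $1-M^{-2p-1}$,

$$\sigma\operatorname{div}v\ge-C\big(dH+\sqrt{d\log M}\big)\tag{10}$$

throughout the $O(H)$-neighborhood of $(X,t)$ used below. We pad both compositions with idle calls, so that $n$ and $\sigma$ determine the position in the schedule.

**Step 3: executing the composition.** An explicit step takes one call and no label. An implicit step uses Algorithm 2 with labels of $B-1$ bits. Write $X$ for its starting point, $v_i$ for its answers, and $a_{i+1}=v_i+\xi_{i+1}$ for its codewords, with $a_0=\hat a_0=0$.

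Whether or not decoding succeeds, we have $|a_1|\le|v_0|+1$ and $|a_{i+1}-\hat a_i|\le3q^i$ for $i\ge1$. Each Euler step therefore has path length at most $CH(1+|X|)$. By Gronwall's inequality, the register and the total path length are always bounded by $C$.

Suppose (10) holds and the decodings through $\hat a_i$ are correct. Then call $i$ took place at $X+\gamma a_i$, and $|v_i-a_i|\le Cq^i$. For $i<j-1$, Proposition 4.1 applies to the next decoding with

$$\rho=q^{i+1},\qquad\Delta=v(X+\gamma v_i,\tau)-v_i,\qquad A=\gamma D_xv(X+\gamma v_i,\tau).$$

By (9) and (10),

$$|\Delta|\le CHq^i,\qquad\|A\|\le CH,\qquad r_0\le CH^2\rho,\qquad(-\operatorname{tr}A)_+\le C(dH^2+\log M).$$

The left side of (3) is thus at most $C(dH^2/q^2+\log M)$, and (9) ensures that condition. Over the whole run, all sign tests and decodings succeed except with probability $O(M^{-2p})$.

**Step 4: accuracy.** On success, Algorithm 2 ends at $Y=X+\gamma a_j$, and

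$$|v(Y,\tau)-a_j|\le|\gamma||a_j-a_{j-1}|+\eta+q^j\le C(Hq^{j-1}+q^j)\le CH^p.$$

Thus $|E_{-\gamma}(Y)-X|\le CH^{p+1}$. Since $I_\gamma$ is 2-Lipschitz, $|Y-I_\gamma(X)|\le CH^{p+1}$.

By Step 1, each interval then has local error $O(H^{p+1})$. The exact flow maps are uniformly Lipschitz, so the global error is $O(H^p)$. By boundedness, failures also contribute $O(H^p)$ to the root-mean-square error. Substituting the two choices of $M$ completes the proof. ∎

## C. Limitations

We know no efficient implementation of the Poisson codebook, and we report no experiments. The seed and the working memory used between calls are not charged to the cache. The results are asymptotic and do not predict editing quality at eight steps.

The lower bounds concern smooth velocity fields, as FireFlow's convergence theorem does. We do not claim that the hard fields arise from training a rectified flow. Both bounds use the write-only register and a positive evaluation tolerance.

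Three questions remain open:

- whether the dependence on path length in Theorem 3.1 can be removed;
- whether Theorem 4.3 holds without exact recovery of the offsets;
- whether the factor $\log^2N$ in Theorem 4.4 is necessary.
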